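# An adaptive heavy-ball method with a condition-number-free rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The heavy-ball (HB) method has two scalar hyper-parameters. When they are fixed in advance, its worst-case complexity grows at least as the square root of the condition number. We show that, in any fixed dimension $d$, adapting these two scalars removes the condition number from the convergence rate. Our rule evaluates the objective only at the HB iterates. It reaches accuracy $\varepsilon$ in $O_d(\log(1/\varepsilon))$ iterations on every convex function with a minimizer and bounded derivatives of orders two to four. This order is optimal among deterministic first-order methods. The constant is exponential in $d$ in the worst case, whereas $O(d^2\log(1/\varepsilon))$ iterations suffice for generic objectives. The rule uses momentum outside the classical interval $[0,1]$, and we prove that this is necessary: a deterministic rule with momentum in $[0,1]$ and bounded steps needs $(\log(1/\varepsilon))^{\lceil d/2\rceil-o(1)}$ iterations.

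**Keywords** Polyak heavy-ball · Adaptive momentum · Global convergence · Oracle complexity

## 1 Introduction

The speed of a first-order optimizer is governed by a few hyper-parameters, and much effort goes into choosing them automatically. A basic instance is the HB method of Polyak (1964),

$$x_{k+1}=x_k-\alpha_k\nabla f(x_k)+\beta_k(x_k-x_{k-1}),\qquad x_{-1}=x_0\in\mathbb R^d. \tag{1}$$

On quadratics with condition number $\kappa=L/\mu$, Polyak's hyper-parameters give the convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. By Chebyshev's theorem, no predetermined schedule has a better worst-case factor, even for $d=1$.

Saab et al. (2022) proposed to estimate $L$ and $\mu$ from consecutive gradients and to insert the estimates into Polyak's formulas. They proved global linear convergence, with a factor no better than that of gradient descent. Their experiments suggest much more: in dimensions one and two, the adaptive method beats Polyak's factor. This raises the question of how fast an adaptive HB method can be in a given dimension.

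The natural benchmark is the cutting-plane method, whose rate depends on the dimension alone. That method may query any point, whereas (1) can only move in the plane spanned by the current gradient and the previous step. We show that HB nevertheless attains the same order of complexity.

### 1.1 Related work

#### 1.1.1 HB with predetermined hyper-parameters

Polyak's tuning can cycle on a strongly convex function (Lessard et al., 2016). No constant tuning accelerates on all smooth strongly convex functions (Goujaud et al., 2025), even in dimension one (Fotopoulos et al., 2026). For $d\ge2$, the best constant tuning has factor $1-(8+o(1))/\kappa$ (Hernanz, 2026). Ma and Zhang (2026) prove a lower bound for deterministic schedules. He and Zhang (2026) obtain the rate $O(k^{-3/2})$ on smooth convex functions with random schedules whose momentum may exceed one.

#### 1.1.2 HB with adaptive hyper-parameters

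On quadratics, conjugate gradients (Hestenes & Stiefel, 1952) and the adaptive HB method of Goujaud et al. (2022) are instances of (1) that terminate finitely. Beyond quadratics, restarted conjugate gradient methods converge superlinearly near a non-degenerate minimizer (Cohen, 1972). The known global guarantees for nonlinear conjugate gradients, however, are essentially no better than those of gradient descent (Das Gupta et al., 2023).

#### 1.1.3 Rates that depend weakly on the condition number

The center-of-gravity method (Levin, 1965; Newman, 1965) needs $O(d\log(1/\varepsilon))$ freely placed queries. Kelner et al. (2022) obtain a polylogarithmic dependence on $\kappa$ for sums of a fixed number of non-interacting, well-conditioned functions. Davis et al. (2024) obtain local, nearly linear convergence of adaptive gradient descent under fourth-order growth. We know of no earlier global bound of order $\log(1/\varepsilon)$ for (1), uniform in the conditioning, on a general class of multivariate convex functions.

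#### 1.1.4 Origins of the techniques

Maclaurin et al. (2015) exploited the reversibility of momentum methods. The idea that a small kick followed by time reversal makes a Hamiltonian system compute a gradient is the Hamiltonian echo of López-Pastor and Marquardt (2023). Creating new directions by conjugating flows is classical in geometric control (Sussmann, 1973). Our lower bound uses a resisting oracle in the manner of Nemirovski and Yudin (1983).

### 1.2 Contributions

- We construct an adaptive HB rule that needs $O(d\,3^d(d+\log(1/\varepsilon)))$ iterations. On strongly convex functions, $\kappa$ enters only through an additive $O_d(\log\kappa)$ term. A variant needs no problem constants.
- Under an explicit generic condition, we reduce the count to $O(d^2\log(1/\varepsilon))$.
- We show that, for $d\ge3$, no deterministic rule with $\beta_k\in[0,1]$ and bounded steps attains the order $\log(1/\varepsilon)$. Polyak's formula always gives momentum in this interval, however $L$ and $\mu$ are estimated.

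These results count iterations in exact arithmetic. Section 5 discusses their limitations.

## 2 Proposed adaptive HB method

A *rule* is a deterministic choice of $(\alpha_k,\beta_k)\in\mathbb R^2$ from the values and gradients of $f$ at $x_0,\dots,x_k$. It has no other access to $f$. In this section $x_0=0$, the gradient is $1$-Lipschitz, and the unit ball contains a minimizer $x^*$.

**Words.** On states $(x,v)\in\mathbb R^d\times\mathbb R^d$, define the *kick* and the *drift*

$$K_a(x,v)=(x,\;v+a\nabla f(x)),\qquad D_t(x,v)=(x+tv,\;v).$$

A *word* is a finite composition of kicks and drifts. A word applied to the rest state $(0,0)$ is a run of (1), and its inverse is again a word (Proposition 1). The method performs a series of experiments. Each one runs a word from $(0,0)$ and then undoes it.

**Echoes.** A *probe* is a word $W$ together with one of the following pairs:

$$
\begin{aligned}
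&\text{potential probe:}&&H(x,v)=f(x),&&E(a)=W^{-1}K_aW;\\
&\text{kinetic probe of weight }\omega:&&H(x,v)=\tfrac\omega2\|v\|^2,&&E(a)=W^{-1}D_{-\omega a}W.
\end{aligned}
$$

Put $\Psi(x)=H(W(x,0))$. We call $E(a)$ the *echo* and $\nabla\Psi(0)$ the *signal* of the probe. Applied to $(0,0)$, the echo leaves the velocity $a\nabla\Psi(0)+O(a^2)$. The rule can therefore measure the signal, and a long drift turns it into a step of any desired length.

**Launches.** At *level* $m$, the method holds $m$ probes with linearly independent signals. It uses a large number $b$ and small numbers $\eta,h$, which depend on the level and are specified in Appendix C. It measures the signals with amplitude $a=h$ and stores the resulting velocities, divided by $h$, as the columns of a matrix $\hat P$.

Let $S$ be the range of $\hat P$. For $s=\hat Pc\in S$, the *launch*

$$W_s=D_{1/h}\,E_m(hc_m)\cdots E_1(hc_1) \tag{2}$$

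takes the rest state to a position close to $s$.

**Models.** If $S=\mathbb R^d$, launches can run a cutting-plane method. Symmetries of $f$ may keep $S$ a proper subspace forever, so we also need cuts through points that we cannot visit.

Call a bilinear map $A:S\times S^\perp\to\mathbb R^d$ *skew* if $\langle s,A(s,\xi)\rangle=0$ for all $s,\xi$. We use the Frobenius norm for bilinear maps. For $g\in\mathbb R^d$, define $r_A(s,g)\in S^\perp$ by

$$\langle r_A(s,g),\xi\rangle=\langle g,\;\xi+A(s,\xi)\rangle\qquad(\xi\in S^\perp). \tag{3}$$

If $r_A(s,g)=0$, the hyperplane through $s$ with normal $g$ contains all the points $s+\xi+A(s,\xi)$. A *model* for a list $\mathcal L$ of pairs $(s,g)$ is a skew map $A$ such that $\|A\|\le b$ and $\|r_A(s,g)\|\le\eta$ for every pair in $\mathcal L$.

Algorithm 1 combines these ingredients. The exponent $\nu$ comes from Proposition 2.

---

**Algorithm 1** Echo heavy-ball

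Start at level $0$, with $S=\{0\}$, an empty list $\mathcal L$, and $G$ the unit ball.

Repeat the following $N=\lceil3d\log(2/\sqrt\varepsilon)\rceil$ times.

1. Let $y$ be the center of gravity of $G$.
2. If $\mathcal L$ has no model, call *Enlarge*.
3. Choose a model $A$ and $(s,\xi)\in S\times S^\perp$ with $\|s\|\le2$, $\|\xi\|\le b^\nu$ and $\|s+\xi+A(s,\xi)-y\|\le1/b$.
4. Run $W_s$. Record the position $z$, the value $f(z)$ and $g=\nabla f(z)$. Run $W_s^{-1}$.
5. If $\langle g,y-z\rangle<-\varepsilon/2$, append $(s,g)$ to $\mathcal L$ and return to step 2.
6. Replace $G$ by $\{x\in G:\langle g,x-y\rangle\le0\}$.

Finally, rerun the launch that gave the smallest value $f(z)$.

*Enlarge.* Let $e_1,\dots,e_m$ be an orthonormal basis of $S$. The *candidates* are the potential probes on $W_s$ for $(s,g)\in\mathcal L$, and the kinetic probes of weight $h^{-2}$ on $W_s$ for $s=e_i$ and $s=e_i+e_j$, $i<j$. Measure their signals, and add the candidate whose measured signal is farthest from $S$. Pass to level $m+1$, update $b,\eta,h,\hat P,S$, and empty $\mathcal L$.

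---

## 3 Global convergence for convex objective functions

**Definition 1** For $L,R>0$ and $M\ge1$, the class $\mathcal F(L,R,M)$ consists of the convex functions $f\in C^4(\mathbb R^d)$ that have a minimizer $x^*$ with $\|x_0-x^*\|\le R$ and satisfy, everywhere,

$$\|\nabla^2f\|\le L,\qquad\|\nabla^3f\|\le ML/R,\qquad\|\nabla^4f\|\le ML/R^2.$$

The first proposition shows that Algorithm 1 is an instance of (1).

**Proposition 1** *Let $f\in C^2(\mathbb R^d)$.*

(P1) *A word applied to $(x_0,0)$ is a run of (1), with one iteration for each nonzero drift.*

(P2) *The inverse of a word is a word with the same number of drifts.*

(P3) *For every probe and every $x$, the velocity component of $\frac{d}{da}E(a)(x,0)\big|_{a=0}$ is $\nabla\Psi(x)$.*

The second shows that step 3 can always be carried out. Its proof is a parity count of the complex solutions of a quadratic system.

**Proposition 2** *There is $\nu=\nu(d)\ge1$ with the following property. Let $S\subseteq\mathbb R^d$ be a subspace, let $b\ge2$, and let $A$ be skew with $\|A\|\le b$. For every $y$ with $\|y\|\le1$, there is $(s,\xi)\in S\times S^\perp$ such that*

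$$\|s+\xi+A(s,\xi)-y\|\le1/b,\qquad\|s\|\le2,\qquad\|\xi\|\le b^\nu.$$

In the following statements, $C$ is an absolute constant and $C_d$ depends only on $d$.

**Theorem 1** *Given $d,L,R,M$ and $\varepsilon\in(0,1)$, there is a rule such that, for every $f\in\mathcal F(L,R,M)$, the method (1) stops at a point with $f(x_k)-f(x^*)\le\varepsilon LR^2$ after*

$$k\le C\,d\,3^d\,\bigl(d+\log(1/\varepsilon)\bigr) \tag{4}$$

*iterations. All iterates lie within $5R$ of $x_0$, and all $L|\alpha_i|$ and $|\beta_i|$ are at most $(2M/\varepsilon)^{C_d}$.*

The count (4) does not involve $M$. If $f$ is $\mu$-strongly convex, running the rule with accuracy $\varepsilon^2/(2\kappa)$ gives $\|x_k-x^*\|\le\varepsilon R$ after

$$O_d\bigl(1+\log\kappa+\log(1/\varepsilon)\bigr)$$

iterations. Polyak's tuning needs order $\sqrt\kappa\,\log(1/\varepsilon)$ iterations already on quadratics.

The factor $3^d$ comes from nesting probes inside one another. For most objectives no nesting is needed.

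**Theorem 2** *Let $t_i=i/(2dL)$. Given also $\sigma>0$, there is a rule that reaches the accuracy of Theorem 1 in at most $Cd^2\log(2/\varepsilon)$ iterations on every $f\in\mathcal F(L,R,M)$ for which the matrix with columns*

$$\bigl(I-t_i\nabla^2f(x_0)\bigr)\,\nabla f\bigl(x_0-t_i\nabla f(x_0)\bigr),\qquad i=1,\dots,d, \tag{5}$$

*has smallest singular value at least $\sigma LR$.*

This count does not involve $\sigma$. Nonsingularity of (5) is an open condition, and it is dense among strongly convex functions with $\nabla f(x_0)\ne0$. Indeed, the matrices $I-t_i\nabla^2f(x_0)$ are invertible, and the $d$ points in (5) differ from each other and from $x_0$. Small bump functions can therefore perturb the columns independently.

The next corollary removes either the prior knowledge or the large momentum.

**Corollary 1**

(i) *There is a rule depending only on $d$ with the following property. Let $f\in C^4$ be convex with minimizer $x^*$, and let $\Gamma\ge2$ bound $\|x_0-x^*\|$ and the derivatives of $f$ of orders two to four. Then one of the first $Cd\,3^d(d+\log\Gamma)$ iterates satisfies $f(x_k)-f(x^*)\le1/\Gamma$.*

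(ii) *The accuracy of Theorem 1 can be reached with $\alpha_k\ge0$, $\beta_k\in[-1,2]$ and steps of length at most $10R$, in $C_d\log(2/\varepsilon)\log(2M/\varepsilon)$ iterations.*

Since $\Gamma$ may be taken arbitrarily large, part (i) gives linear convergence of the best iterate without tuning and without strong convexity. The factor depends only on $d$. The proofs of the results in this section are in Appendices B and C.

## 4 Adaptive HB with classical momentum

Algorithm 1 uses negative momentum to retrace its path, and momentum larger than one in absolute value to amplify echoes. The next theorem shows that its rate is lost in the classical range. It also shows that the order of (4) is optimal.

**Theorem 3** *For every $d$ there is $c_d>0$ such that the following holds for all sufficiently small $\varepsilon$.*

(i) *Consider any rule that, on $\mathcal F(1,1,1)$, uses $\alpha_k\in\mathbb R$, $\beta_k\in[0,1]$ and steps $\|x_{k+1}-x_k\|\le\varepsilon^{-c_d}$. There is an $\varepsilon$-strongly convex $f\in\mathcal F(1,1,1)$ such that $f(x_k)-f(x^*)>\varepsilon$ for all*

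$$k<c_d\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{\lceil d/2\rceil}.$$

(ii) *Every deterministic first-order method needs at least $c_d\log(1/\varepsilon)$ queries to guarantee accuracy $\varepsilon$ on $\mathcal F(1,1,1)$.*

The proof is in Appendix D.

## 5 Results and discussion

### 5.1 The role of the momentum range

Table 1 collects the bounds. The rules in its last two rows have bounded steps, so the three rows differ only in the momentum allowed.

**Table 1** Iterations needed on $\mathcal F(1,1,1)$ by rules with bounded steps, for fixed $d$ and $\ell=\log(1/\varepsilon)$

| Momentum | Iterations |
|---|---|
| $\beta_k\in[0,1]$ | $\Omega\bigl((\ell/\log\ell)^{\lceil d/2\rceil}\bigr)$ |
| $\beta_k\in[-1,2]$ | $O(\ell^2)$ |
| $\beta_k\in\mathbb R$ | $\Theta(\ell)$ |

### 5.2 Objectives with a symmetry

Suppose that $f(e^{tJ}x)=f(x)$ for all $t$ and $x$, where $J$ is a skew-symmetric matrix with $Jx_0\ne0$. Kicks and drifts conserve the angular momentum $\langle Jx,v\rangle$. Every signal is then orthogonal to $Jx_0$, so no collection of probes spans $\mathbb R^d$. Gradients at other points, however, need not be orthogonal to $Jx_0$.

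Thus a gradient outside $S$ does not always give a new launch direction. Proposition 2 overcomes this obstacle: if no direction can be added, the gradients obey a constraint that still gives a cut through the target.

### 5.3 Limitations

Algorithm 1 establishes what the recurrence (1) can achieve, and we do not propose it as a practical optimizer. It computes centers of gravity and solves polynomial inequalities between iterations. Its hyper-parameters are polynomially bounded, but the exponent $C_d$ grows very quickly. The upper bounds use derivatives up to order four, so they do not cover every function with a Lipschitz gradient. The lower bound does not cover randomized rules or arbitrarily long steps.

## 6 Conclusion

In fixed dimension, adapting the two HB hyper-parameters gives a linear rate that does not depend on the condition number. For $d\ge3$, deterministic rules with bounded steps can achieve this only by leaving the momentum range of Polyak's formula.

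It remains open whether $3^d$ can be replaced by a polynomial for all objectives, whether a Lipschitz gradient suffices, and whether nonnegative momentum can attain the same order.

## Appendix

Appendix A states the cited facts that we use. Appendix B proves the two propositions, Appendix C the upper bounds, and Appendix D the lower bounds.

## Appendix A: Preliminaries

**(F1)** A closed half-space whose boundary passes through the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).

**(F2)** Let $\Phi:\mathbb C^d\to\mathbb C^d$ be a polynomial map whose Jacobian determinant is not identically zero. There are an integer $n\ge1$ and a nonzero polynomial $\Delta$ such that $\Phi^{-1}(y)$ has exactly $n$ points whenever $\Delta(y)\ne0$ (Harris, 1992, Lecture 7).

**(F3)** A real function defined by a first-order formula built from polynomial inequalities is semialgebraic. A semialgebraic function on a half-line is bounded by a power of its argument near infinity (Bochnak et al., 1998, Chapter 2).

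Replacing $f$ by $f(x_0+R\,\cdot)/(LR^2)$ preserves the form of (1). We therefore assume $x_0=0$ and $L=R=1$, except in the proof of Corollary 1(i).

## Appendix B: Proofs of Propositions 1 and 2

**Proof of Proposition 1** Let $t_0,t_1,\dots$ be the nonzero drift parameters. Let $a_k$ be the sum of the kick parameters between drifts $k-1$ and $k$. With $v_0=0$,

$$v_{k+1}=v_k+a_k\nabla f(x_k),\qquad x_{k+1}=x_k+t_kv_{k+1}.$$

This is (1) with

$$\alpha_k=-t_ka_k,\qquad\beta_0=0,\qquad\beta_k=t_k/t_{k-1}\quad(k\ge1). \tag{6}$$

This proves (P1). Property (P2) follows from $K_a^{-1}=K_{-a}$ and $D_t^{-1}=D_{-t}$.

For (P3), let $\Omega=\begin{pmatrix}0&-I\\I&0\end{pmatrix}$. Since $\nabla^2f$ is symmetric, the Jacobian $J$ of a kick or a drift satisfies $J\Omega J^{T}=\Omega$. The Jacobian $J$ of $W$ inherits this identity, so $J^{-1}\Omega=\Omega J^T$.

The maps $K_a$ and $D_{-\omega a}$ are the time-$a$ flows of $\Omega\nabla H$ for the respective functions $H$. Hence

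$$\frac{d}{da}E(a)\Big|_{a=0}=J^{-1}\Omega\,(\nabla H)\circ W=\Omega J^T(\nabla H)\circ W=\Omega\nabla(H\circ W).$$

At $(x,0)$, the velocity component of this vector is $\nabla\Psi(x)$. □

**Proof of Proposition 2** Put $\Phi(s,\xi)=s+\xi+A(s,\xi)$. Skewness gives $\langle s,\Phi(s,\xi)\rangle=\|s\|^2$, and so

$$\|s\|\le\|\Phi(s,\xi)\|. \tag{7}$$

Suppose that $\Phi(s,\xi)=y$ and $\|y\|\le1/(2b)$. By (7), $\|\xi\|\le2\|y\|+\|\xi\|/2$, so $\|\xi\|\le4\|y\|$. Thus all real preimages of a small $y$ are small. The Jacobian of $\Phi$ at the origin is the identity, so every sufficiently small real $y$ has exactly one real preimage.

Apply (F2) to the complexification of $\Phi$. The real points $y$ with $\Delta(y)\ne0$ are dense in $\mathbb R^d$. For each of them the non-real preimages come in conjugate pairs, so the number of real preimages has the parity of $n$. Taking $y$ small shows that $n$ is odd. Hence every such $y$ has a real preimage, and $\Phi$ has dense image.

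It remains to bound $\xi$ uniformly. After a rotation, $S$ is one of $d+1$ coordinate subspaces. For each of them, define

$$\Xi(b)=\sup_{A,y}\ \inf\{\|\xi\|:\ \|\Phi(s,\xi)-y\|<1/b\text{ for some }s\in S\},$$

where $A$ is skew, $\|A\|\le b$ and $\|y\|\le1$.

By density, each pair $(A,y)$ has an admissible $(s,\xi)$, which remains admissible for nearby pairs. Compactness gives $\Xi(b)<\infty$. The function $\Xi$ is nondecreasing and semialgebraic. By (F3), $\Xi(b)<b^\nu$ for all $b\ge2$ if $\nu$ is large enough. Finally, (7) gives $\|s\|\le2$. □

## Appendix C: Proofs of Theorems 1 and 2 and Corollary 1

### C.1 Sizes and tolerances

Let $n_m$ bound the number of drifts in a launch at level $m$. Probe $i$ is built on a launch at level $i-1$, so by (2) we may take

$$n_m=1+\sum_{i=1}^m(2n_{i-1}+1)=\frac{3^{m+1}-1}{2}. \tag{8}$$

The number of kicks is likewise bounded in terms of $d$.

Let $P(x)$ be the matrix with columns $\nabla\Psi_1(x),\dots,\nabla\Psi_m(x)$. Each level has a number $Q\ge\max\{M,14/\varepsilon\}$, known to the rule, for which the following invariant holds.

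**(I)** All kick parameters, drift parameters and weights of the $m$ probes are at most $Q$ in absolute value, and $\|P(0)c\|\ge\|c\|/Q$ for all $c\in\mathbb R^m$.

At level $0$ this is vacuous, and we take $Q=\max\{M,14/\varepsilon\}$. We write $O^*(u)$ for a quantity of norm at most $Q^{C_d}u$. Let $\Pi$ denote the orthogonal projection onto $S^\perp$.

**Lemma 1** *Assume (I). There is $b=Q^{C_d}\ge Q$ such that the following holds whenever $0<h\le b^{-2}$. The matrix $\hat P$ has rank $m$, and there is a bilinear map $B:S\times S^\perp\to\mathbb R^d$ with $\|B\|\le b$ and the properties below.*

*For $s\in S$ with $\|s\|\le2$, let $z$ be the position of $W_s(0,0)$ and let $g=\nabla f(z)$. Let $p$ and $p'$ be the signals of the potential probe and of the kinetic probe of weight $h^{-2}$ on $W_s$. Then*

$$\|z-s\|\le bh,\qquad\|\Pi p-r_B(s,g)\|\le bh,\qquad\|\Pi p'-r_B(s,s)\|\le bh. \tag{9}$$

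*Both signals have norm at most $b$. For each of them, the distances to $S$ and to the range of $P(0)$ differ by at most $bh$.*

**Proof** Write

$$(X,V)(x,u)=E_m(u_m)\cdots E_1(u_1)(x,0),\qquad\|x\|,\|u\|\le1.$$

We have $\|\nabla f(x)\|\le1+\|x\|$, and the first three derivatives of $\nabla f$ are bounded by $Q$. The length of the word is bounded in terms of $d$. By the chain rule, $(X,V)$ and all intermediate states are $O^*(1)$, together with their derivatives in $(x,u)$ up to order three.

Every echo is the identity at amplitude zero. Together with (P3), this gives

$$X(x,0)=x,\qquad V(x,0)=0,\qquad\partial_uV(x,0)=P(x).$$

For $\|c\|\le4Q$ and $\|hc\|\le1$, Taylor's formula in $u$ yields

$$X(x,hc)=x+O^*(h),\qquad h^{-1}V(x,hc)=P(x)c+O^*(h). \tag{10}$$

Applying Taylor's formula to $\partial_xX$ and $\partial_xV$ shows that (10) also holds after one differentiation in $x$.

In particular, $\hat P=P(0)+O^*(h)$. If the exponent in $b$ is large enough, then $\|\hat Pc\|\ge\|c\|/(2Q)$. It follows that the orthogonal projections onto the ranges of $\hat P$ and $P(0)$ differ by $O^*(h)$. For $s=\hat Pc$ with $\|s\|\le2$, we get $\|c\|\le4Q$ and $P(0)c=s+O^*(h)$. Define

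$$B(\hat Pc,\xi)=\sum_{i=1}^mc_i\nabla^2\Psi_i(0)\,\xi.$$

Then $B=O^*(1)$.

Put $U(x)=h^{-1}V(x,hc)$. The position of $W_s(x,0)$ is $Z(x)=X(x,hc)+U(x)$. By (10), both $Z(0)$ and $U(0)$ equal $s+O^*(h)$. Their Jacobians at $0$ are $O^*(1)$, and for unit $\xi\in S^\perp$,

$$Z'(0)\xi=\xi+B(s,\xi)+O^*(h),\qquad U'(0)\xi=B(s,\xi)+O^*(h).$$

The two probes have $\Psi=f\circ Z$ and $\Psi=\frac12\|U\|^2$, respectively. Thus

$$p=Z'(0)^Tg,\qquad p'=U'(0)^TU(0).$$

Since $\langle s,\xi\rangle=0$, all the claims follow once $b$ exceeds the implied factors. □

Fix this $b$, and set

$$\tau=b^{-\nu-2},\qquad\eta=\tau\,(\tau/10)^{d^2},\qquad\gamma=\frac{\eta}{30d^2},\qquad h=\frac{\gamma}{4b}. \tag{11}$$

Then $h\le b^{-2}$ and $1/h=O^*(1)$. Every launch has $\|z\|\le3$, and hence $\|g\|\le\|z-x^*\|\le4$.

The candidates in *Enlarge* have parameters and weights $O^*(1)$. An echo of amplitude $h'$ therefore measures their signals with error $O^*(h')$. We take $h'$ to be a negative power of $Q$, with exponent depending only on $d$, for which this error is at most $\gamma/8$.

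### C.2 Progress of the algorithm

**Lemma 2** *At each level $m<d$, at most $d^2$ pairs are appended to $\mathcal L$. At level $d$, none is appended.*

**Proof** For the quantities in steps 3 and 4, (3) gives

$$\langle g,y-z\rangle=\langle g,\,y-s-\xi-A(s,\xi)\rangle+\langle r_A(s,g),\xi\rangle+\langle g,s-z\rangle.$$

If $\|r_A(s,g)\|\le2b\tau$, the absolute value of this sum is at most

$$4/b+2/b+4bh\le7/b\le\varepsilon/2.$$

A pair is therefore appended only if

$$\|r_A(s,g)\|>2b\tau. \tag{12}$$

This is impossible at level $d$, where $S^\perp=\{0\}$.

For $m<d$, associate with $(s,g)$ the vector $w=(g,\,s\otimes g)$. It has norm at most $9$ and lies in a space of dimension $d(m+1)\le d^2$. The residual $r_A(s,g)$ is a linear function of $w$, with operator norm at most $1+b$. We show by induction that each appended vector is at distance greater than $\tau$ from the span of the earlier ones, $w_1,\dots,w_j$. This proves the lemma.

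Suppose instead that $w=\sum_i\lambda_iw_i+e$, where the sum is the orthogonal projection of $w$ and $\|e\|\le\tau$. The induction hypothesis gives $|\lambda_j|\le9/\tau$. After removing $\lambda_jw_j$, the remaining sum has norm at most $9(1+9/\tau)$. Repeating this argument gives

$$\sum_i|\lambda_i|\le(1+9/\tau)^j\le(10/\tau)^{d^2}.$$

Since $A$ is a model for the earlier pairs,

$$\|r_A(s,g)\|\le\eta\,(10/\tau)^{d^2}+(1+b)\tau\le2b\tau.$$

This contradicts (12). □

**Lemma 3** *If $\mathcal L$ has no model, then Enlarge produces $m+1$ probes that satisfy (I) with $Q$ replaced by $Q^{C_d}$.*

**Proof** We first show that some candidate signal is at distance at least $\gamma$ from $S$. Suppose not. By (9),

$$\|r_B(s,g)\|\le2\gamma\ \text{ on }\mathcal L,\qquad\|r_B(s,s)\|\le2\gamma\ \text{ for }s=e_i,\ e_i+e_j.$$

By polarization, for unit $\xi\in S^\perp$ the numbers

$$\sigma_{ij}(\xi)=\tfrac12\bigl(\langle e_i,B(e_j,\xi)\rangle+\langle e_j,B(e_i,\xi)\rangle\bigr)$$

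are at most $3\gamma$ in absolute value. Define

$$A(s,\xi)=B(s,\xi)-\sum_{i,j}\sigma_{ij}(\xi)\langle s,e_j\rangle e_i.$$

This is the orthogonal projection of $B$ onto the skew maps. Hence $\|A\|\le b$ and $\|A-B\|\le3\gamma d^{3/2}$. On $\mathcal L$ we have $\|s\|\|g\|\le8$, so

$$\|r_A(s,g)\|\le2\gamma+24\gamma d^{3/2}\le\eta.$$

Thus $A$ is a model, a contradiction.

The measurements have error at most $\gamma/8$, so the selected signal $p$ is at distance at least $3\gamma/4$ from $S$. By Lemma 1, its distance from the range of $P(0)$ is at least $\gamma/2$. Therefore

$$\|P(0)c+\lambda p\|\ge\max\{\,|\lambda|\gamma/2,\ \|c\|/Q-|\lambda|b\,\}.$$

For unit $(c,\lambda)$, the right side is at least $Q^{-C_d}$. The parameters and the weight of the new probe are $O^*(1)$. □

### C.3 Completion of the proofs

**Proof of Theorem 1** The zero map is a model for the empty list, so Proposition 2 makes step 3 possible. By Lemmas 2 and 3, the invariant holds throughout, there are at most $d$ enlargements, and all $N$ cuts are made.

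*Accuracy.* If some recorded $g$ vanishes, its point $z$ is optimal. Otherwise let $\theta=\sqrt\varepsilon/2$, and let $G_0$ be the unit ball. By (F1), the final $G$ has relative volume at most $(1-1/e)^N<\theta^d$. Hence some point $x$ of $(1-\theta)x^*+\theta G_0$ is removed by a cut.

For that cut, $\langle g,x-y\rangle>0$ and $\langle g,y-z\rangle\ge-\varepsilon/2$. Also $\|x-x^*\|\le2\theta$. Convexity and smoothness give

$$f(z)\le f(x)-\langle g,x-z\rangle\le f(x^*)+2\theta^2+\varepsilon/2=f(x^*)+\varepsilon.$$

*Iterations.* By (8), a launch and its inverse cost at most $3^{m+1}$ iterations at level $m$. The $N$ successful launches and the final rerun cost at most $(N+1)3^{d+1}$.

Each level also has one measurement of $\hat P$, at most $d^2$ unsuccessful launches, and at most $2d^2$ candidate measurements. Each of these costs at most $2\cdot3^{m+1}$ iterations, including its inverse. Summing over the levels gives (4).

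*Iterates.* At amplitude zero, an echo visits only the positions visited by its own word. At the amplitudes used, the intermediate positions move by $O^*(h)$ or $O^*(h')$, by the derivative bounds in the proof of Lemma 1. We choose the exponents of $b$ and $h'$ so that these displacements are at most $1/(d+1)$. Every launch ends within distance $3$ of the origin. Induction on the level shows that all positions have norm at most $4$.

*Hyper-parameters.* After at most $d$ replacements of $Q$ by a power of itself, all kick parameters, drift parameters and velocities are bounded by a known number $\bar Q=(2M/\varepsilon)^{C_d}$.

Put $t_*=1/(3\bar Q)$. Replace each drift $D_t$ with $|t|<t_*$ by the two drifts $D_{t+2t_*}$ and $D_{-2t_*}$. This at most doubles the iteration count and adds only positions of norm at most $5$. Every drift now has $|t|\ge t_*$, so (6) gives the stated bounds. □

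**Proof of Theorem 2** Start Algorithm 1 at level $d$, with the potential probes on the words $D_1K_{-t_i}$. Here $\Psi_i(x)=f(x-t_i\nabla f(x))$, so the signals are the vectors (5). Thus (I) holds with $Q=\max\{M,14/\varepsilon,1/\sigma\}$.

By Lemma 2, every launch gives a cut. A launch has $2d+1$ drifts, and measuring $\hat P$ costs $4d$ iterations. The total is $O(dN)$. □

**Proof of Corollary 1** (i) Run Algorithm 1 in stages, with guesses $\Gamma_0=2^d$ and $\Gamma_{j+1}=\Gamma_j^2$. Stage $j$ uses $L=R=\Gamma_j$, $M=\Gamma_j^2$ and $\varepsilon=\Gamma_j^{-4}$, and omits the final rerun. Abandon a stage between experiments if an instruction cannot be carried out or the budget (4) is exhausted.

Experiments are undone exactly even when the guess is wrong, so every stage starts at $(x_0,0)$. Stage $j$ costs $O(d\,3^d\log\Gamma_j)$ iterations, and the first stage with $\Gamma_j\ge\Gamma$ succeeds. These costs form a geometric series, which gives the bound.

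(ii) Consider a step of Theorem 1 from $x$ to $x+\Delta$ with parameters $(\alpha,\beta)$. Choose $\lambda=\pm2^{-j}$ with $\lambda\alpha\ge0$, $|\lambda\beta|\le1$ and $0\le j=O(\log(2+|\beta|))$.

The steps $(\lambda\alpha,\lambda\beta)$ and $(0,-1)$ return to $x$ with last displacement $-\lambda\Delta$. Each subsequent pair of steps $(0,2)$, $(0,-1)$ returns to $x$ and multiplies the last displacement by $-2$. After $j$ such pairs, one step $(0,\pm1)$ arrives at $x+\Delta$ with last displacement $\Delta$. This reproduces the original step in $2j+3$ iterations, each of length at most $\|\Delta\|\le10$. □

## Appendix D: Proof of Theorem 3

The notation of this appendix is independent of Appendix C. Constants $C$ may now depend on $d$.

### D.1 Nested wells

**Lemma 4** *Let $0<q\le1/10$, and work in $\mathbb R$ or $\mathbb R^2$. Let $z_0=0$, and choose points successively with $\|z_{h+1}-z_h\|\le q^h/4$. Let $B_h$ be the closed ball of radius $q^h$ about $z_h$. There are smooth functions $\psi_h$, depending only on $z_0,\dots,z_h$, such that $\psi_0(z)=\|z\|^2$ and:*

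(a) *$B_{h+1}\subset B_h$, and $\psi_{h+1}=\psi_h$ outside $B_h$;*

(b) *$2\cdot8^{-h}I\preceq\nabla^2\psi_h\preceq CI$, and the third and fourth derivatives of $\psi_h$ are at most $Cq^{-2h}$;*

(c) *$\|\nabla\psi_h\|\ge2(q/8)^h$ outside $B_h$.*

**Proof** Fix a smooth convex function $\chi$ with $\chi(t)=|t|$ for $|t|\ge1/8$. For $\|\zeta\|\le1/4$, put

$$u(z)=\|z\|^2,\qquad v(z)=\tfrac18\|z-\zeta\|^2+\tfrac12,\qquad G_\zeta=\tfrac12\bigl(u+v+\chi(u-v)\bigr).$$

Then $G_\zeta=v$ for $\|z\|\le1/2$, and $G_\zeta=u$ on a neighborhood of $\{\|z\|\ge1\}$. Its Hessian is a convex combination of $2I$ and $I/4$, plus a positive semidefinite term. Its derivatives of orders two to four are bounded uniformly in $\zeta$.

Inductively, $\psi_h=8^{-h}\|z-z_h\|^2+c_h$ on $B_h$ for some constant $c_h$. On that ball, define

$$\psi_{h+1}(z)=8^{-h}q^{2h}\,G_\zeta\bigl(q^{-h}(z-z_h)\bigr)+c_h,\qquad\zeta=q^{-h}(z_{h+1}-z_h).$$

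Since $B_{h+1}$ lies within $q^h/2$ of $z_h$, the inductive form is preserved. Properties (a) and (b) follow. Property (c) follows from (b), because $z_h$ minimizes $\psi_h$. □

We call $\psi_h$ a *well*, $B_h$ its *active ball*, and the passage to $\psi_{h+1}$ a *refinement*.

**Proof of Theorem 3(ii)** Use a well in the first coordinate, with $q=1/10$. Whenever a query lies in the active ball, refine so that the new ball excludes it, and then answer. Count the output as a query.

After $k$ queries, the final well agrees with all answers and has derivative at least $2\cdot80^{-k}$ in absolute value at every query. Divide the wells throughout by $C\,100^k$, which puts them in $\mathcal F(1,1,1)$. The inequality $f-f(x^*)\ge\frac12\|\nabla f\|^2$ then shows that all $k$ errors are at least $e^{-Ck}$. □

### D.2 The adversary for part (i)

Split $x$ into $n=\lceil d/2\rceil$ blocks $x^1,\dots,x^n$. The first $n-1$ have dimension two, and the last has dimension one or two. For a small $\delta>0$, put

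$$\Lambda=\lceil\log(1/\delta)\rceil,\qquad q=\frac1{20\Lambda^{2n}},\qquad r=\left\lfloor\frac{\log(1/\delta)}{2\log(8/q)}\right\rfloor,\qquad T=r^n.$$

Then $qT^2\le1/20$ and $(q/8)^{2r}\ge\delta$. Any fixed power of $T$ is $o(1/\delta)$. Assume that the rule takes steps of length at most $1/\delta$. Introduce the scaled blocks

$$y^j=x^j/\lambda_j,\qquad\lambda_1=\delta,\qquad\lambda_{j+1}=\delta^{20}\lambda_j^3.$$

For each $j$, divide the times $0,\dots,T-1$ into consecutive *$j$-windows* of length $\tau_j=r^{n-j+1}$, numbered $t=0,1,\dots$. When a window opens, it receives a fresh well $\psi_{j,t}=\|\cdot\|^2$.

Fix a smooth function $\omega$ with values in $[0,1]$ that vanishes on the ball of radius $1/2$ and equals $1$ outside the unit ball. For $j\ge2$ and an opened window $t$, define

$$\theta_{j,t}(y)=\prod_{k<t\tau_j}\omega\bigl((y-y_k^{j-1})/\delta^2\bigr).$$

For unopened windows put $\theta_{j,t}=0$. Thus $1=\theta_{j,0}\ge\theta_{j,1}\ge\cdots$. The current objective is

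$$f(x)=\delta^A\,\Phi(y),\qquad\Phi=\sum_{j=1}^n\delta^{13j}F_j,$$

where $A=A(d)$ is fixed below, $F_1=\psi_{1,0}(y^1)$, and

$$F_j=\sum_t(\theta_{j,t}-\theta_{j,t+1})(y^{j-1})\,\psi_{j,t}(y^j)\qquad(j\ge2).$$

At time $k$, the adversary first opens any new windows. Block $j$ has a *hit* if $y_k^j$ lies in the active ball $B_h$ of its current well. In that case the adversary refines the well, choosing the new center at distance at least $2q^{h+1}$ from a *forbidden set*:

- In dimension one, the forbidden set is $\{y_k^j\}$.
- In dimension two, it consists of the points $y_0^j,\dots,y_k^j$ and all lines through two distinct ones.

Such a center clearly exists in dimension one. In dimension two, the forbidden set lies in at most $T^2$ lines. The excluded strips cover area at most $2qT^2q^{2h}\le q^{2h}/10$ of the disk of admissible centers, whose area is $\pi q^{2h}/16$. The adversary then answers with the current $f$.

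No modification changes $f$ near an earlier iterate. Indeed, $\theta_{j,t}$ vanishes near the iterates that precede window $t$, and the earlier iterates of that window lie outside its active ball. All answers therefore agree with the final objective.

### D.3 Estimates

We will show that no well is refined more than $2r$ times. The following estimates are valid as long as this has not failed.

After a hit, all later active balls of that well are at distance at least $q^{2r}\ge\delta$ from the forbidden set of the hit.

Each $\psi_{j,t}-\|\cdot\|^2$ is supported in the unit ball and has $C^2$ norm at most $C$. Hence the first and second derivatives of $F_j$ that involve $y^{j-1}$ are at most $CT^3\delta^{-4}\le\delta^{-5}$. Its Hessian in $y^j$ is at least $2\delta I$. On a vector with blocks $u^j$, the Hessian form of $F_j$ is therefore at least

$$2\delta\|u^j\|^2-2\delta^{-5}\|u^{j-1}\|\|u^j\|-\delta^{-5}\|u^{j-1}\|^2\ \ge\ \delta\|u^j\|^2-2\delta^{-11}\|u^{j-1}\|^2.$$

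Summing, the Hessian form of $\Phi$ is at least $\frac12\sum_j\delta^{13j+1}\|u^j\|^2$.

The derivatives of $x\mapsto\Phi(y)$ of orders two to four are bounded by a power of $1/\delta$ whose exponent depends only on $d$. Choose $A$ so that the corresponding derivatives of $f$ are at most $1$.

If $\|y^j\|\ge1$, then $\nabla_{y^j}F_j=2y^j$, and so $\nabla_{y^j}\Phi\ne0$. The minimizer therefore satisfies $\|x^*\|\le\sum_j\lambda_j\le1$. Thus the current $f$ belongs to $\mathcal F(1,1,1)$ and is $\delta^{A+13n}$-strongly convex.

We always have

$$\|\nabla_{y^j}\Phi\|\le C\delta^{13j}(1+\|y^j\|). \tag{13}$$

Suppose that $j=1$, or that $\theta_{j,t}(y_k^{j-1})=1$ for the current window $t$. At this value of the preceding block, $F_j$ equals the current well as a function of $y^j$. Lemma 4(c) then gives

$$\|\nabla_{y^j}\Phi(y_k)\|\ge\delta^{13j}(2\delta-\delta^8)\ge\delta^{13j+1}. \tag{14}$$

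### D.4 Counting hits

**Lemma 5** *For $j<n$, block $j$ has at most two hits in each $(j+1)$-window.*

**Proof** Write $y_k$ for $y_k^j$, and let $Y$ be the set of these points visited before the window. Call a time $k$ in the window *anchored* if $y_k$ is within $\delta^2$ of $Y$, and *free* otherwise.

At a free time, (14) applies to block $j+1$. The step bound and $\beta_k\le1$ give $\|\alpha_k\nabla f(x_k)\|\le2/\delta$. Therefore

$$|\alpha_k|\delta^A\le2\lambda_{j+1}\delta^{-13j-15}.$$

In scaled coordinates, the gradient term of (1) in block $j$ is $\alpha_k\delta^A\lambda_j^{-2}\nabla_{y^j}\Phi$. Since $\|y_k\|\le T/(\delta\lambda_j)$, (13) yields

$$\|y_{k+1}-y_k-\beta_k(y_k-y_{k-1})\|\le\delta^{-17}\lambda_{j+1}\lambda_j^{-3}=\delta^3.$$

Suppose that all times $a,\dots,a'-1$ are free. Because $\beta_k\in[0,1]$, iterating this inequality gives, for $a\le k\le a'$,

$$y_k=y_{a-1}+t_k(y_a-y_{a-1})+e_k,\qquad1=t_a\le t_{a+1}\le\cdots,\qquad\|e_k\|\le T^2\delta^3\le\delta^2. \tag{15}$$

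Now suppose that the window contains hits $k_1<k_2<k_3$. They concern the same well, since the window lies inside one $j$-window.

If all times in $[k_i,k_{i+1})$ were free, (15) would put $y_{k_{i+1}}$ within $\delta^2$ of the forbidden set of the hit $k_i$. This is impossible. Hence there are a last anchored time $u\in[k_1,k_2)$ and a first anchored time $v\in[k_2,k_3)$.

All times strictly between $u$ and $v$ are free. By (15) and the monotonicity of $t_k$, the point $y_{k_2}$ lies within $2\delta^2$ of the segment $[y_u,y_v]$. It therefore lies within $3\delta^2<\delta$ of a segment with endpoints in $Y$. That segment was forbidden at time $k_1$, so $k_2$ cannot be a hit. □

**Proof of Theorem 3(i)** An $n$-window has only $r$ times, so its well has at most $r$ hits. For $j<n$, a $j$-window consists of $r$ windows of the next level, so its well has at most $2r$ hits by Lemma 5.

The proof of that lemma uses the estimates only at times before $k_3$. Induction on time therefore shows that no well needs more than $2r$ refinements.

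By (14) with $j=1$, we have $\|\nabla f(x_k)\|\ge\delta^{A+13}$ for every $k<T$. Hence

$$f(x_k)-f(x^*)\ge\tfrac12\delta^{2A+26}.$$

Take $\delta=\varepsilon^{1/(2A+13n+27)}$. For small $\varepsilon$, these errors exceed $\varepsilon$, and $f$ is $\varepsilon$-strongly convex. Finally, $r$ has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and $T=r^{\lceil d/2\rceil}$. Any sufficiently small $c_d$ gives the statement. □
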